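# On Score Matching for Gaussian Mixtures: Global Convergence without Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion models are trained by gradient descent on a score matching loss, and Gaussian mixtures are the standard test case for this procedure. For the usual loss, the forward Fisher divergence, convergence from a random start has been proved only for targets with one or two components. We treat any number of components, with no separation assumption, when the weights are trained together with the means. On the line, every suboptimal stationary point is a strict saddle, and gradient descent with a bounded parametrization of the means recovers the target from almost every initialization. In higher dimensions the answer depends on the noise added to the data. If one random direction receives a fixed amount of noise and the others receive enough, then a prescribed ball contains no spurious local minimum, and randomly initialized gradient descent recovers the target with probability close to one. If the noise is isotropic, a fixed nine-component target has spurious local minima at all large noise levels, however over-parameterized the model is.

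## 1. Introduction

Score matching fits a distribution through the gradient of its log-density (Hyvärinen, 2005). Its denoising form (Vincent, 2011) is the training objective of diffusion models (Song & Ermon, 2019; Ho et al., 2020). Sampling guarantees for these models assume that training has produced an accurate score. The objective is nonconvex, however, and this assumption is hard to verify even when the data and the model are both Gaussian mixtures.

Shah et al. (2023) proved that gradient descent learns two symmetric components from a random start. For more components they need separated means and a warm start. Zhang et al. (2025) asked whether gradient descent converges globally on over-parameterized models, and analyzed a target consisting of one Gaussian. Tyurin (2026) reached targets with many components by changing the objective to the reverse Fisher divergence and assuming separation. For the standard objective, the following question has remained open:

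*Does gradient descent on the score matching loss recover a general Gaussian mixture from a random start?*

We answer it for models with trained weights at a single noise level. The answer is yes on the line, and yes in every dimension under suitable anisotropic noise. Under isotropic noise, spurious local minima appear already in the plane. To our knowledge, these are the first global convergence results for fitting a Gaussian mixture by forward score matching when the target has three or more components.

**Contribution.** Let the target have $k$ components and the model have $m\ge k$.

**(i)** In one dimension, every stationary point is a global minimum or a strict saddle (Theorem 4.2).

**(ii)** In one dimension, gradient descent with a constant step size recovers the target from almost every initialization (Theorem 4.3).

**(iii)** In every dimension, anisotropic noise gives the same landscape on a prescribed ball, and exact recovery with high probability (Theorem 4.4). When $m=k$, running the method on $n$ samples gives error $O_P(n^{-1/2})$ (Corollary 4.5).

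**(iv)** In every dimension $d\ge2$, isotropic noise can leave spurious local minima for all $m\ge k$ (Theorem 5.1).

**Organization.** Section 2 covers earlier work. Section 3 relates the loss to a zero-counting problem. Section 4 states the convergence results, Section 5 gives the counterexample, and Section 6 lists what remains open. All proofs are in the Appendix.

**Notation.** We write $|\cdot|$ for the Euclidean norm, $B_R$ for the closed ball of radius $R$ about the origin, $\varphi$ for the standard normal density, and $W_p$ for the Wasserstein distance. The image of a measure $G$ under a linear map $S$ is $SG$. A *strict saddle* is a stationary point whose Hessian has a negative eigenvalue. Zeros of functions are counted with multiplicity unless called distinct. The positive constants $c,C$ may change from line to line.

## 2. Related Work

**Gradient descent for score matching.** Shah et al. (2023), Zhang et al. (2025) and Tyurin (2026) keep the mixing weights fixed and obtain explicit iteration counts for the targets described above. We allow arbitrary weights and arbitrarily close means, but we do not bound the length of the initial phase. Zhang et al. also show that fitted means can escape to infinity. For this reason we parametrize the means inside a ball.

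**Likelihood landscapes of mixtures.** With fixed weights, the population likelihood has spurious local maxima even on the line (Jin et al., 2016). Xu et al. (2018) showed that training the weights removes such maxima for two symmetric components. Zhou et al. (2025) proved global convergence of over-parameterized gradient EM for well-separated targets.

The closest result to ours is in *Global Convergence of EM for Univariate Gaussian Mixtures with Free Weights* (2026). It proves the strict saddle property for the univariate likelihood and the global convergence of population EM. It concerns a different objective, and Section 3 explains the additional difficulty for scores.

**Tools from mixture theory.** Zero counting is classical in the study of mixture likelihoods (Lindsay & Roeder, 1993). Mazure (2011) characterized the functions by which a Chebyshev space can be divided so that its derivatives again form a Chebyshev space. We prove the case that we need directly. Negative curvature from splitting a component goes back to Fukumizu et al. (2002).

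Our local analysis uses a Voronoi loss in the manner of Gassiat & van Handel (2014) and Manole & Ho (2022). Diep et al. (2025) apply such losses to softmax models whose keys and values share a parameter, as happens in a mixture score. Our counterexample uses the principle that fitting at high noise matches moments in increasing order (Katsevich & Bandeira, 2023).

## 3. Score Matching meets Chebyshev Systems

**Score matching.** For $z\in\mathbb R^d$, let $e_z(x)=\exp(z^\top x-|z|^2/2)$. For a mixing measure $G=\sum_{i=1}^m w_i\delta_{\mu_i}$, put

$$M_G=\int e_z\,dG(z),\qquad p_G=\varphi M_G,\qquad v_G=\nabla\log M_G=\sum_{i=1}^m\frac{w_ie_{\mu_i}}{M_G}\,\mu_i .$$

Then $p_G$ is the density of $\sum_i w_i\mathcal N(\mu_i,I)$, and its score is $v_G(x)-x$. We use logits, $w=\mathrm{softmax}(b)$.

The target is $G_*=\sum_{l=1}^k w_l^*\delta_{\mu_l^*}$, with positive weights and distinct means. Its associated functions are $M_*,p_*,v_*$. We always assume $m\ge k$. The loss is

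$$\mathcal L(G)=\mathcal L(G;G_*)=\frac12\int|r|^2p_*\,dx,\qquad r=v_G-v_*. \tag{1}$$

Let $S$ be diagonal with entries in $(0,1]$. If $X\sim p_*$ and $Z\sim\mathcal N(0,I)$ are independent, then the noised sample $SX+(I-S^2)^{1/2}Z$ has density $p_{SG_*}$. Score matching on noised data is therefore (1) with target $SG_*$. When all entries of $S$ are below one, this is the denoising objective up to an additive constant (Vincent, 2011).

**First variation.** The derivative of $\mathcal L$ with respect to the mixing measure is

$$\Phi_G(z)=\int r^\top\nabla\Big(\frac{e_z}{M_G}\Big)\,p_*\,dx .$$

Since $\nabla(M_*/M_G)=-rM_*/M_G$, we have

$$\int\Phi_G\,dG=0,\qquad \int\Phi_G\,dG_*=-J,\qquad J:=\int|r|^2\frac{p_*^2}{p_G}\,dx. \tag{2}$$

Gaussian mixtures are identifiable, so $J>0$ unless $G=G_*$. The chain rule gives

$$\partial_{b_i}\mathcal L=w_i\Phi_G(\mu_i),\qquad \nabla_{\mu_i}\mathcal L=w_i\nabla\Phi_G(\mu_i). \tag{3}$$

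**Connection to Chebyshev systems.** Let $d=1$. By (3), a stationary $G$ with $j$ distinct atoms gives $\Phi_G$ at least $2j$ zeros. We need a matching upper bound.

For the likelihood, the residual $p_G-p_*$ is linear in $G-G_*$, so Descartes' rule of signs bounds its zeros by $2j$. The score residual is nonlinear. Its numerator is $\sum_{i,l}w_iw_l^*(\mu_i-\mu_l^*)e_{\mu_i}e_{\mu_l^*}$, which can have $jk$ different exponents. We avoid expanding it, and instead build Chebyshev systems whose first element is the denominator $M_G$.

**Lemma 3.1.** *Let $d=1$, and suppose that $\Phi_G$ vanishes on $\operatorname{supp}G$. Let $Q$ be a real-rooted polynomial that also vanishes on $\operatorname{supp}G$. Suppose that on $\operatorname{supp}G_*$ the values of $Q$ are not all zero, and are either all nonnegative or all nonpositive. Then $\Phi_G$ has at most $\deg Q$ real zeros.*

The proof is in Appendix A.1.

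## 4. Convergence Analysis of Gradient Descent

**Gradient descent.** Fix $R>\max_l|\mu_l^*|$ and write

$$\mu_i=\chi(\xi_i),\qquad \chi(\xi)=\frac{R\,\xi}{\sqrt{1+|\xi|^2}} .$$

The map $\chi$ is a diffeomorphism from $\mathbb R^d$ onto the interior of $B_R$. Let $\theta=(b,\xi)$, let $G_\theta$ be the corresponding measure, and set $F(\theta)=\mathcal L(G_\theta)$.

The $\theta$-derivatives of $v_{G_\theta}(x)$ are bounded by polynomials in $|x|$, uniformly in $\theta$. Hence $\|\nabla^2F\|\le\beta$ for some $\beta$ that depends only on $d,m,R$. For any such $\beta$ we study

$$\theta_{t+1}=\theta_t-\eta\nabla F(\theta_t),\qquad 0<\eta<1/\beta, \tag{4}$$

and we write $G_t=G_{\theta_t}$.

**Voronoi loss function.** Assign each $\mu_i$ to a nearest true mean. Let $\mathcal C_l$ be the set of indices assigned to $\mu_l^*$, and put $\Delta_i=\mu_i-\mu_l^*$ for $i\in\mathcal C_l$. Define

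$$\mathcal D=\sum_{l=1}^k\Big(\Big|\sum_{i\in\mathcal C_l}w_i-w_l^*\Big|+\Big|\sum_{i\in\mathcal C_l}w_i\Delta_i\Big|+\sum_{i\in\mathcal C_l}w_i|\Delta_i|^2\Big).$$

Moving each atom to its assigned mean and then correcting the weights shows that $W_2^2(G,G_*)\le C\mathcal D$.

Call $G_*$ *$\omega$-regular* if its weights, the distances between its means, and the distances from its means to $\partial B_R$ are all at least $\omega$. Every target is $\omega$-regular for some $\omega>0$. The next result controls the last phase of training in any dimension.

**Proposition 4.1.** *There are $c,C,\ell_0>0$, depending only on $d,m,R,\omega$, such that the following hold for every $\omega$-regular target.*

*(i) For all $\theta$, $\ c\mathcal D^2\le F(\theta)\le C\mathcal D^2$.*

*(ii) If $F(\theta)\le\ell_0$, then $|\nabla F(\theta)|\ge cF(\theta)$.*

*(iii) If $F(\theta_T)\le\ell_0$, then $F(\theta_t)\le C/(\eta(t-T))$ for all $t>T$.*

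The proof is in Appendix A.6. It remains to show that the iterates reach the level $\ell_0$.

### 4.1. Analysis on the Line

**Problem setting.** Here $d=1$. The target is arbitrary, so the results hold at every noise level. The first theorem concerns unconstrained means.

**Theorem 4.2.** *Let $(b,\mu)\in\mathbb R^{2m}$ be a stationary point of $\mathcal L$ with $G\ne G_*$, and let $G$ have $j$ distinct atoms. Then:*

*(i) Each of the $j+1$ intervals of $\mathbb R\setminus\operatorname{supp}G$ contains a true mean. In particular, $j\le k-1$.*

*(ii) $\Phi_G<0$ off $\operatorname{supp}G$, and $\Phi_G''<0$ on $\operatorname{supp}G$.*

*(iii) The point is a strict saddle.*

*Consequently, every local minimum is global.*

The proof is in Appendix A.1. A benign landscape does not by itself give convergence, because weights can tend to zero and means can approach $\pm R$. We show that neither happens along a trajectory whose loss stays bounded away from zero.

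**Theorem 4.3.** *For Lebesgue-almost every $\theta_0\in\mathbb R^{2m}$, the iterates (4) satisfy $F(\theta_t)=O(1/t)$ and $W_2(G_t,G_*)\to0$.*

The proof is in Appendix A.2. The theorem includes the case $m=k$, so over-parameterization is allowed but not required.

### 4.2. Benefits of Anisotropic Noise

**Problem setting.** Now let $d$ be arbitrary. Assume that the true means have distinct first coordinates. This holds with probability one after a uniformly random rotation. Fix $\alpha\in(0,1]$ and noise the data with

$$S_\varepsilon=\operatorname{diag}(\alpha,\varepsilon,\dots,\varepsilon).$$

This runs the forward diffusion for a fixed time in the first direction and for time $\log(1/\varepsilon)$ in the others. For $\varepsilon>0$ the matrix is invertible, so $S_\varepsilon G_*$ determines $G_*$.

**Theorem 4.4.** *(i) There is $\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$, every stationary point of*

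$$(b,\mu)\mapsto\mathcal L(S_\varepsilon G;S_\varepsilon G_*)$$

*with all $\mu_i\in B_R$ either has $G=G_*$ or is a strict saddle.*

*(ii) Draw $(b,\zeta_1,\dots,\zeta_m)$ from any fixed distribution with a density. Run (4) for the target $S_\varepsilon G_*$, starting from $b$ and $\xi_i=S_\varepsilon\zeta_i$. For every $\delta>0$ there is $\varepsilon_1>0$ such that, for each $0<\varepsilon\le\varepsilon_1$, with probability at least $1-\delta$,*

$$F(\theta_t)=O(1/t)\qquad\text{and}\qquad W_2(S_\varepsilon^{-1}G_t,G_*)\to0 .$$

The proof is in Appendix A.3. The noise stays fixed during training, all parameters are updated together, and every coordinate of every true mean is recovered exactly in the limit. The means need not be linearly independent, and $k$ may exceed $d$.

**Finite samples.** Let $Y_1,\dots,Y_n$ be independent samples from the target being fitted, noised or not. Write $s_\theta(x)=v_{G_\theta}(x)-x$. The empirical loss

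$$\widehat F_n(\theta)=\frac1n\sum_{i=1}^n\Big(\tfrac12|s_\theta(Y_i)|^2+\operatorname{div}s_\theta(Y_i)\Big)$$

has expectation $F(\theta)$ plus a constant (Hyvärinen, 2005).

**Corollary 4.5.** *Let $m=k$. Fix a target and an initialization for which $F(\theta_t)\to0$, as provided by Theorem 4.3 or Theorem 4.4. With probability tending to one as $n\to\infty$, gradient descent on $\widehat F_n$ with the same initialization and step size converges at an eventually geometric rate. The limiting weights and means are within $O_P(n^{-1/2})$ of those of the target, up to relabeling.*

The proof is in Appendix A.4.

## 5. Spurious Minima under Isotropic Noise

One might hope that enough isotropic noise, or enough extra components, would have the same effect as anisotropy. The next theorem rules this out.

**Theorem 5.1.** *For every $d\ge2$ there are a nine-component target $H$ supported in $B_7$ and a number $s_0>0$ with the following property. For all $0<s\le s_0$ and all $m\ge9$, the function*

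$$(b,\mu)\mapsto\mathcal L(sG;sH)$$

*has a local minimum with positive loss and all $\mu_i\in B_5$.*

The proof is in Appendix A.5. After a generic rotation, Theorem 4.4(i) applies to the same target with $R=8$. Thus changing the shape of the noise removes all spurious minima from this ball. Taking $sH$ itself as the target shows that noiseless score matching also has spurious minima when $d\ge2$.

## 6. Conclusion and Limitations

With trained weights, score matching has no spurious local minima for any Gaussian location mixture on the line, and gradient descent recovers the target. The landscape statement fails in the plane. Anisotropic noise restores it on bounded sets and gives global recovery in every dimension.

Our results have several limitations. First, we give no explicit bounds on $\varepsilon_0$, on $\varepsilon_1$, or on the time needed to reach the level $\ell_0$. The loss is very insensitive to the weights of distant components (Koehler et al., 2023), so a bound polynomial in the diameter of the target should not be expected at a fixed noise level. The constants in Corollary 4.5 also depend on $\varepsilon$.

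Second, the components share a known covariance, and the convergence theorems need a known bound $R$ on the means. Finally, we treat one noise level at a time. Our zero count does not cover weighted sums of losses over several levels, which are common in practice.

## References

Absil, P.-A., Mahony, R., and Andrews, B. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*, 2005.

Diep, N. T., Nguyen, H., Nguyen, C., Le, M., Nguyen, D. M. H., Sonntag, D., Niepert, M., and Ho, N. On zero-initialized attention: Optimal prompt and gating factor estimation. *ICML*, 2025.

Fukumizu, K., Akaho, S., and Amari, S. Critical lines in symmetry of mixture models and its application to component splitting. *NeurIPS*, 2002.

Gassiat, E. and van Handel, R. The local geometry of finite mixtures. *Trans. Amer. Math. Soc.*, 2014.

*Global Convergence of EM for Univariate Gaussian Mixtures with Free Weights.* arXiv:2612.34252, 2026.

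Ho, J., Jain, A., and Abbeel, P. Denoising diffusion probabilistic models. *NeurIPS*, 2020.

Hyvärinen, A. Estimation of non-normalized statistical models by score matching. *JMLR*, 2005.

Jin, C., Zhang, Y., Balakrishnan, S., Wainwright, M. J., and Jordan, M. I. Local maxima in the likelihood of Gaussian mixture models. *NeurIPS*, 2016.

Karlin, S. and Studden, W. J. *Tchebycheff Systems.* Interscience, 1966.

Katsevich, A. and Bandeira, A. S. Likelihood maximization and moment matching in low SNR Gaussian mixture models. *Comm. Pure Appl. Math.*, 2023.

Koehler, F., Heckett, A., and Risteski, A. Statistical efficiency of score matching: The view from isoperimetry. *ICLR*, 2023.

Lee, J. D., Panageas, I., Piliouras, G., Simchowitz, M., Jordan, M. I., and Recht, B. First-order methods almost always avoid strict saddle points. *Math. Program.*, 2019.

Lindsay, B. G. and Roeder, K. Uniqueness of estimation and identifiability in mixture models. *Canad. J. Statist.*, 1993.

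Manole, T. and Ho, N. Refined convergence rates for maximum likelihood estimation under finite mixture models. *ICML*, 2022.

Mazure, M.-L. Finding all systems of weight functions associated with a given extended Chebyshev space. *J. Approx. Theory*, 2011.

Shah, K., Chen, S., and Klivans, A. Learning mixtures of Gaussians using the DDPM objective. *NeurIPS*, 2023.

Song, Y. and Ermon, S. Generative modeling by estimating gradients of the data distribution. *NeurIPS*, 2019.

Tyurin, A. Global convergence of gradient descent for score matching in Gaussian mixtures via reverse Fisher divergence. arXiv:2606.19876, 2026.

Vincent, P. A connection between score matching and denoising autoencoders. *Neural Comput.*, 2011.

Xu, J., Hsu, D., and Maleki, A. Benefits of over-parameterization with EM. *NeurIPS*, 2018.

Zhang, Y., Xu, W., Zhou, M., Fazel, M., and Du, S. S. Convergence dynamics of over-parameterized score matching for a single Gaussian. arXiv:2511.22069, 2025.

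Zhou, M., Xu, W., Fazel, M., and Du, S. S. Global convergence of gradient EM for over-parameterized Gaussian mixtures. arXiv:2506.06584, 2025.

---

# Supplement to "On Score Matching for Gaussian Mixtures: Global Convergence without Separation"

## A. Proofs

We use the following estimates throughout. They are proved in Appendix A.7, independently of the other results.

**Lemma A.1.** *Let all mixing measures be supported in $B_R$. The following hold with constants depending only on $d$ and $R$, except as stated in (c).*

*(a) Both $\mathcal L$ and $\Phi_G\in C^2(B_R)$ are Lipschitz functions of $(G,G_*)$ in $W_1$. Moreover,*

$$\Big|\mathcal L(G')-\mathcal L(G)-\int\Phi_G\,d(G'-G)\Big|\le CW_1(G,G')^2 .$$

*(b) $\|\Phi_G\|_{C^6(B_R)}\le C\sqrt J$.*

*(c) Every polynomial $q$ satisfies $|\int q\,d(G-G_*)|\le C_q\sqrt{\min(\mathcal L,J)}$. The constant depends on $q$ only through bounds on its degree and coefficients.*

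*(d) If $|\int f\,d(G-G_*)|\le A\|f\|_{C^5(B_R)}$ for all smooth $f$, then $\max(\mathcal L,J)\le CA^2$.*

*(e) Let $u$ be a unit vector and let $i\ne i'$. Move $\mu_i$ with constant velocity $w_{i'}u$ and $\mu_{i'}$ with constant velocity $-w_iu$. The second derivative of $\mathcal L$ at time zero is at most*

$$w_iw_{i'}(w_i+w_{i'})\Big(\max\{\partial_u^2\Phi_G(\mu_i),\partial_u^2\Phi_G(\mu_{i'})\}+C|\mu_i-\mu_{i'}|^2\Big).$$

*(f) Suppose that $G$ and $G_*$ are supported in a coordinate subspace $V$. Then $\mathcal L$ equals the loss computed in $V$, and $\Phi_G(z)$ equals the first variation computed in $V$ at the projection of $z$.*

We also use the standard descent inequality for (4):

$$F(\theta_{t+1})\le F(\theta_t)-\tfrac\eta2|\nabla F(\theta_t)|^2. \tag{5}$$

### A.1. Proof of Lemma 3.1 and Theorem 4.2

Let $a_1<\dots<a_j$ be the distinct atoms of $G$. Write $M=M_G$ and $\partial=d/dx$.

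**Step 1 - Wronskians.** Call $(f_1,\dots,f_n)$ a *Markov sequence* if, for each $s\le n$, the Wronskian $\operatorname{Wr}(f_1,\dots,f_s)$ has no real zero. The identity

$$\operatorname{Wr}(f_1,\dots,f_s)=f_1^s\operatorname{Wr}\big((f_2/f_1)',\dots,(f_s/f_1)'\big)$$

shows that the *derived sequence* $((f_2/f_1)',\dots,(f_n/f_1)')$ is again Markov. Induction and Rolle's theorem then give the classical fact that a nontrivial combination of $f_1,\dots,f_s$ has at most $s-1$ real zeros (Karlin & Studden, 1966, Chapter XI).

If $P$ is monic of degree $s$ and $y_1,\dots,y_s$ is a basis of $\ker P(\partial)$, then $\operatorname{Wr}(y_1,\dots,y_s)$ has no zero, and

$$\operatorname{Wr}(y_1,\dots,y_s,f)=\operatorname{Wr}(y_1,\dots,y_s)\,P(\partial)f. \tag{6}$$

Also, $P(\partial)M_H=\int P(z)e_z\,dH(z)$ for every mixing measure $H$.

*Claim.* If $P$ is real-rooted of degree $n$ and vanishes on $\operatorname{supp}G$, then $\ker P(\partial)$ has a Markov basis $(u_1,\dots,u_n)$ with $u_1=M$.

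To prove this, list the roots of $P$ as $\lambda_1,\dots,\lambda_n$, starting with $a_1,\dots,a_j$. For $2\le s\le j$, put $u_s=e^{a_{s-1}x}$. By (6), $\operatorname{Wr}(u_1,\dots,u_s)$ is a nowhere-zero function times

$$\int\prod_{h<s}(z-a_h)\,e_z\,dG(z).$$

This integral is positive, because only the atoms $a_s,\dots,a_j$ contribute. The functions $u_1,\dots,u_j$ span $\ker\prod_{h\le j}(\partial-a_h)$. For $s>j$, choose $u_s$ so that $u_1,\dots,u_s$ is a basis of $\ker\prod_{h\le s}(\partial-\lambda_h)$. Its Wronskian has no zero, which proves the claim.

**Step 2 - Counting zeros.** Let $Q$ be as in Lemma 3.1, with degree $n$. The function $Q(\partial)M_*=\int Q(z)e_z\,dG_*(z)$ has no real zero. By (6), appending $M_*$ to the basis from the claim gives a Markov sequence of length $n+1$. Its derived sequence has length $n$ and ends with $(M_*/M)'=-rM_*/M$. Hence $r$ has at most $n-1$ zeros. Let $x_1,\dots,x_s$, with $s\le n-1$, be the points where $r$ changes sign.

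Suppose that $\Phi_G$ has at least $n+1$ zeros. Select $n+1$ of them, including every atom of $G$, and let $\widetilde Q$ have these roots. At a root $\lambda$ of multiplicity $\nu$, the derivatives $\partial_z^he_z|_{z=\lambda}$ with $h<\nu$ span the functions $x^he^{\lambda x}$ with $h<\nu$. Therefore

$$\int r\,(u/M)'\,p_*\,dx=0\qquad\text{for all }u\in\ker\widetilde Q(\partial). \tag{7}$$

Apply the claim to $\widetilde Q$, and let $(f_1,\dots,f_n)$ be the derived sequence. Some nontrivial combination $f$ of $f_1,\dots,f_{s+1}$ vanishes at $x_1,\dots,x_s$. It has at most $s$ zeros, so these zeros are simple and there are no others. Thus $rf$ has constant sign and only finitely many zeros. This contradicts (7) and proves Lemma 3.1.

**Step 3 - Critical measures.** For later use we allow atoms at $\pm R$. Recall that $\operatorname{supp}G_*\subset(-R,R)$. Call a finitely supported measure $G$ on $[-R,R]$ *critical* if $\Phi_G$ vanishes at all its atoms and $\Phi_G'$ vanishes at its atoms in $(-R,R)$.

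Let $G\ne G_*$ be critical. Let $Q$ be the product of $(z-a)^2$ over the interior atoms $a$, multiplied by $R-z$ if $R$ is an atom and by $R+z$ if $-R$ is an atom. Then $Q\ge0$ on $[-R,R]$.

If $Q$ vanished on all of $\operatorname{supp}G_*$, then $\operatorname{supp}G_*\subset\operatorname{supp}G$, and (2) would give $J=0$. So Lemma 3.1 applies, and $\Phi_G$ has exactly the zeros of $Q$, with the same multiplicities. Since $\int\Phi_G\,dG_*<0$, we obtain

$$\Phi_G=-Q\Psi,\qquad\text{with }\Psi\text{ smooth and positive on }\mathbb R. \tag{8}$$

Suppose now that $G$ has no atom at $\pm R$. Then (8) gives conclusion (ii) of Theorem 4.2. For (i), assume that some interval of $\mathbb R\setminus\operatorname{supp}G$ contains no true mean. Divide $Q$ by $z-a$ for each finite endpoint $a$ of this interval. The quotient has the same distinct zeros as $Q$, has constant sign outside the interval, and has degree below $2j$. Lemma 3.1 then gives $\Phi_G$ fewer than $2j$ zeros, a contradiction.

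Hence (i) and (ii) hold for every critical $G\ne G_*$ with no atom at $\pm R$.

**Step 4 - Negative curvature.** Given a stationary point as in Theorem 4.2, take $R$ larger than all $|\mu_i|$ and $|\mu_l^*|$. By (3), $G$ is critical, so (i) and (ii) hold. Since $j<k\le m$, two fitted means coincide. Lemma A.1(e) and (ii) give a direction of negative curvature. ∎

### A.2. Proof of Theorem 4.3

Put $N_t=|\nabla F(\theta_t)|$. By (5), $F(\theta_t)$ decreases to a limit $F_\infty$ and $N_t\to0$.

**Local part.** If $F_\infty=0$, Proposition 4.1 gives both conclusions.

**Global part.** Assume that $F_\infty>0$. We show that $\theta_t$ converges to a strict saddle.

Let $\Omega$ be the set of limit points of $(G_t)$ in $W_1$. It is nonempty and compact, and the distance from $G_t$ to $\Omega$ tends to zero. It is connected because $W_1(G_t,G_{t+1})\le C\eta N_t\to0$. By (3) and Lemma A.1(a), every member of $\Omega$ is critical and has loss $F_\infty$. In particular, it satisfies (8).

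**Step 1 - No atoms on the boundary.** Let $\Omega_+$ consist of the members of $\Omega$ with an atom at $R$. By (8), $\Omega_+=\{G\in\Omega:\Phi_G(R)=0\}$, so $\Omega_+$ is closed.

It is also open in $\Omega$. Indeed, (8) gives $\Phi_G'(R)>0$ for $G\in\Omega_+$. For some $\delta>0$, every nearby $G'\in\Omega$ therefore has $\Phi_{G'}'>0$ on $(R-\delta,R]$ and has an atom in this interval. Since $G'$ is critical, that atom is $R$.

Suppose that $\Omega_+$ is nonempty. Then it equals $\Omega$. By compactness, there is $\delta>0$ such that $\Phi_{G_t}'>0$ on $[R-\delta,R]$ for all large $t$. So $\xi_i$ decreases whenever $\mu_i\ge R-\delta$. The steps tend to zero, and hence each $\xi_i$ is bounded above. No limit measure can then have an atom at $R$, a contradiction. The same argument applies at $-R$.

**Step 2 - A gradient inequality that allows small weights.** Fix $\bar G\in\Omega$, with distinct atoms $a_1,\dots,a_j$. We claim that there are a $W_1$-neighborhood $U$ of $\bar G$, a constant $C$, and $\rho\in[1/2,1)$ such that

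$$(F(\theta)-F_\infty)_+^{\rho}\le C|\nabla F(\theta)|\qquad\text{whenever }G_\theta\in U. \tag{9}$$

By (8) and Lemma A.1(a), we can choose $U$, a constant $c_0>0$, and disjoint intervals $I_h=[a_h-\delta,a_h+\delta]\subset(-R,R)$ so that every $G\in U$ has these properties:

- $\Phi_G''\le-c_0$ on each $I_h$, and $G(I_h)\ge c_0$.
- $\Phi_G'$ has a zero $\hat a_h\in I_h$, and $\Phi_G(\hat a_h)>-c_0$.
- $\Phi_G\le-c_0$ on $[-R,R]\setminus\bigcup_hI_h$.

Write $G=G_\theta$ and $N=|\nabla F(\theta)|$. The derivative $\chi'$ is bounded below on $\chi^{-1}(I_h)$. Hence (3) gives

$$w_i|\mu_i-\hat a_h|\le CN\ \text{ if }\mu_i\in I_h,\qquad w_i\le CN\ \text{ if }\mu_i\notin\textstyle\bigcup_hI_h. \tag{10}$$

Form $\widehat G$ by moving each $\mu_i$ to $\hat a_h$, where $a_h$ is an atom of $\bar G$ nearest to $\mu_i$. By (10), $W_1(G,\widehat G)\le CN$. None of these moves decreases $\Phi_G$, so Lemma A.1(a) gives

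$$\mathcal L(G)\le\mathcal L(\widehat G)+CN^2. \tag{11}$$

Each $I_h$ contains a mean of weight at least $c_0/m$. Applying (3) and (10) to this mean gives $|\Phi_G(\hat a_h)|\le CN$. Since $\Phi_G'(\hat a_h)=0$, Lemma A.1(a) now yields

$$|\Phi_{\widehat G}(\hat a_h)|+|\Phi_{\widehat G}'(\hat a_h)|\le CN. \tag{12}$$

Let $\mathcal L_j$ be the loss as a function of $j$ logits and $j$ means. It is real analytic near the parameters of $\bar G$. To see this, let the parameters range over a small complex neighborhood. The $a_h$ are distinct, so for all large $|x|$ one term of $M(x)$ has modulus at least twice the sum of the moduli of the others. For bounded $x$, $M(x)$ stays away from zero by continuity. Thus $v(x)$ is holomorphic in the parameters and bounded uniformly in $x$, and its squared error integrates to a holomorphic function.

The Łojasiewicz inequality states that a real analytic $f$ satisfies $|f(y)-f(y_0)|^\rho\le C|\nabla f(y)|$ near $y_0$, for some $\rho\in[1/2,1)$ (see Absil et al., 2005). As $U$ shrinks, the log-weights and means of $\widehat G$ tend to those of $\bar G$. We may therefore apply the inequality to $\mathcal L_j$. By (3) and (12),

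$$|\mathcal L(\widehat G)-F_\infty|\le CN^{1/\rho}.$$

Together with (11) and the boundedness of $N$, this proves (9).

**Step 3 - Finite length.** We follow the argument of Absil et al. (2005). Cover $\Omega$ by finitely many neighborhoods from Step 2 and take the largest exponent $\rho$. For large $t$, the gap $E_t=F(\theta_t)-F_\infty$ satisfies $E_t^\rho\le CN_t$. If $E_t=0$, then (5) shows that the iteration has stopped. Otherwise, concavity and (5) give

$$E_t^{1-\rho}-E_{t+1}^{1-\rho}\ge(1-\rho)E_t^{-\rho}(E_t-E_{t+1})\ge cN_t .$$

So $\sum_tN_t<\infty$, and $\theta_t$ converges to a stationary point in $\mathbb R^{2m}$ with positive loss. By Theorem 4.2 it is a strict saddle, since that property is preserved by the diffeomorphism $\chi$.

For a $C^2$ function with $\|\nabla^2F\|\le\beta$ and a step size $\eta<1/\beta$, the initializations from which gradient descent converges to a strict saddle form a null set (Lee et al., 2019). Hence $F_\infty=0$ for almost every $\theta_0$. ∎

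### A.3. Proof of Theorem 4.4

The targets $S_\varepsilon G_*$, for $0\le\varepsilon\le1$, are $\omega$-regular with a common $\omega$. Proposition 4.1 therefore holds with constants independent of $\varepsilon$. The measure $S_0G_*$ has $k$ distinct atoms, all on the first axis.

**Part (i).** Suppose that the statement fails along a sequence $\varepsilon_n\to0$. Use the noised means $z_{n,i}=S_{\varepsilon_n}\mu_{n,i}$ as coordinates. This invertible linear change preserves stationary points and strict saddles. Let $\Phi_n$ be the first variation for the noised model and target. By (3),

$$\Phi_n(z_{n,i})=0,\qquad \nabla\Phi_n(z_{n,i})=0\qquad\text{for all }i. \tag{13}$$

Proposition 4.1(ii), applied with radius $2R$, shows that the losses at these points are at least some $\ell_0>0$.

Pass to a subsequence along which the weights converge and $z_{n,i}\to\bar z_i$. All the $\bar z_i$ lie on the first axis. By Lemma A.1(a), the limit measure $\bar G$ has loss at least $\ell_0$, so $\bar G\ne S_0G_*$. By Lemma A.1(a) and (f), $\Phi_n$ converges in $C^2$ to the one-dimensional first variation $\bar\Phi$ of $\bar G$, viewed as a function of the first coordinate.

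By (13), $\bar\Phi$ and $\bar\Phi'$ vanish at every $\bar z_i$, including those whose limiting weight is zero. Thus $\bar G$ is critical on $[-2R,2R]$ and has no boundary atom. By Step 3 of Appendix A.1, $\bar\Phi$ has at most $k-1$ distinct zeros, and $\bar\Phi''<0$ at each. Since $m\ge k$, we have $\bar z_i=\bar z_{i'}$ for some $i\ne i'$.

Apply Lemma A.1(e) to this pair, with $u$ the first coordinate vector. The expression in parentheses tends to $\bar\Phi''(\bar z_i)<0$. So the $n$-th point is a strict saddle for large $n$, a contradiction.

**Part (ii).** Write $F^\varepsilon$ and $\theta_t^\varepsilon$ for the loss and the iterates. At $\varepsilon=0$, all initial means lie on the first axis. By Lemma A.1(f) and the radial form of $\chi$, they stay there and follow the one-dimensional iteration.

By Theorem 4.3, for almost every $(b,\zeta)$ there is a finite $T$ with $F^0(\theta_T^0)<\ell_0$. By Lemma A.1(a), $F^\varepsilon(\theta)$ and $\nabla F^\varepsilon(\theta)$ are jointly continuous in $(\varepsilon,\theta)$. Hence $F^\varepsilon(\theta_T^\varepsilon)<\ell_0$ for all small $\varepsilon$. Proposition 4.1 then gives the conclusion for each such $\varepsilon>0$.

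So the indicator of success tends to one almost surely as $\varepsilon\to0$. By dominated convergence, the probability of success tends to one. ∎

### A.4. Proof of Corollary 4.5

Both iterations conserve $\sum_ib_i$, so we restrict to the corresponding hyperplane. Exactly $k!$ of its points represent the target. Since $m=k$ and $G_t$ converges to the target, some such point $\theta_*$ is a limit point of $(\theta_t)$.

At $\theta_*$, the Hessian in a given direction equals $\int|\nabla(\dot M/M)|^2p_*\,dx$, where $\dot M$ is the derivative of $M=M_{G_\theta}$ in that direction. If it is zero, then $\dot M$ is a multiple of $M$. Since $\int\dot M\varphi=0$, this forces $\dot M=0$. The functions $e_{\mu_l^*}$ and $x_he_{\mu_l^*}$ are linearly independent, so the direction is zero. Hence the Hessian is positive definite on the hyperplane.

The summands of $\widehat F_n$ and their $\theta$-derivatives are bounded by polynomials in $|Y_i|$. By the uniform law of large numbers, $\nabla\widehat F_n$ and $\nabla^2\widehat F_n$ converge to $\nabla F$ and $\nabla^2F$ uniformly on compact sets. Also, $\nabla\widehat F_n(\theta_*)=O_P(n^{-1/2})$.

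Fix a small closed ball $B$ about $\theta_*$. With probability tending to one, the map $\theta\mapsto\theta-\eta\nabla\widehat F_n(\theta)$ has Lipschitz constant at most a fixed number below one on $B$. It moves $\theta_*$ by $O_P(n^{-1/2})$. So, with probability tending to one, it is a contraction of $B$ into itself, with a fixed point within $O_P(n^{-1/2})$ of $\theta_*$.

The population iterates lie in the interior of $B$ at some fixed time. With probability tending to one, the empirical iterates do too. ∎

### A.5. Proof of Theorem 5.1

We first work in the plane, identified with $\mathbb C$. "Invariant" means invariant under conjugation and under rotation by $2\pi/3$. For real $a\ne0$, let $\nu_a$ be uniform on the three rotations of $a$. We apply Lemma A.1 with $R=1$ and $s\le1/8$.

**Step 1 - A quintic with six minima.** The invariant polynomials of degree at most five form the space

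$$\mathcal V=\operatorname{span}\{1,\ |z|^2,\ \operatorname{Re}z^3,\ |z|^4,\ |z|^2\operatorname{Re}z^3\}.$$

Restriction to the real axis identifies $\mathcal V$ with the polynomials of degree at most five that have no linear term. Up to scale, the only one with double zeros at $3$ and $-4$ is $(x-3)^2(x+4)^2(x+6)$. It corresponds to

$$P(z)=864-162|z|^2+8|z|^4+(|z|^2-11)\operatorname{Re}z^3 .$$

Both $P$ and $\nabla P$ vanish at $3$ and $-4$. The Hessians there are $\operatorname{diag}(882,54)$ and $\operatorname{diag}(196,180)$. Moreover, $P(-7)=-900$.

**Step 2 - The target.** For $\tau=(w,a,a')$, put $G^\tau=w\nu_a+(1-w)\nu_{a'}$, and let $\tau_0=(1/2,3,-4)$. The invariant moments of degrees two to four are

$$\mathfrak m(\tau)=\big(wa^h+(1-w)a'^{\,h}\big)_{h=2,3,4}.$$

The Jacobian of $\mathfrak m$ at $\tau_0$ is invertible. Otherwise some nonzero $q\in\operatorname{span}\{x^2,x^3,x^4\}$ would satisfy $q(3)=q(-4)$ and $q'(3)=q'(-4)=0$. Then $q-q(3)$ would contradict the uniqueness in Step 1.

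By the inverse function theorem, for small $\kappa>0$ there is $\tau'=\tau_0+O(\kappa)$ such that

$$H=(1-\kappa)G^{\tau'}+\kappa\nu_{-7}$$

has the same three moments as $G^{\tau_0}$. By invariance, the two measures share all moments of degree at most four. Since $P$ has double zeros on $\operatorname{supp}G^{\tau_0}$, we have $\int P\,dH=-900\kappa+O(\kappa^2)$. Fix $\kappa$ small enough that this is negative. The measure $H$ has nine atoms, all in $B_7$.

**Step 3 - A stationary point.** Put $L_s(\tau)=\mathcal L(sG^\tau;sH)$. A fourth-order Taylor expansion and Lemma A.1(d) give $L_s(\tau_0)\le Cs^{10}$. Apply Lemma A.1(c) to $|z|^2$, $\operatorname{Re}z^3$ and $|z|^4$. On a small closed ball about $\tau_0$, this gives

$$|\tau-\tau_0|\le C|\mathfrak m(\tau)-\mathfrak m(\tau_0)|\le Cs^{-4}\sqrt{L_s(\tau)} .$$

A minimizer $\tau_s=(w_s,a_s,a_s')$ of $L_s$ on this ball therefore satisfies $|\tau_s-\tau_0|\le Cs$. For small $s$ it is an interior point.

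Let $G=sG^{\tau_s}$, and let $\Phi_s$ and $J_s$ be the quantities in (2) for the target $sH$. The function $\Phi_s$ is invariant. Stationarity in $w$, together with $\int\Phi_s\,dG=0$, shows that $\Phi_s$ vanishes at the six atoms. Stationarity in $a$ and $a'$ shows that its radial derivatives vanish there. Its tangential derivatives vanish by reflection symmetry.

**Step 4 - The shape of the first variation.** Let $P_5=|z|^2\operatorname{Re}z^3$. Then

$$\int P_5\,d(H-G^{\tau_s})\longrightarrow\int P_5\,d(H-G^{\tau_0})=\int P\,dH\ne0 .$$

By Lemma A.1(c), $\sqrt{J_s}\ge cs^5$ for small $s$.

Define $f_s(z)=\Phi_s(sz)/J_s$. By Lemma A.1(b), its sixth derivatives on $B_8$ are $O(s^6/\sqrt{J_s})=O(s)$. Let $T_s\in\mathcal V$ be its Taylor polynomial of degree five at the origin. Then $f_s-T_s\to0$ in $C^2(B_8)$.

Consider the linear map

$$\Lambda_sT=\Big(T(a_s),\ \partial_xT(a_s),\ T(a_s'),\ \partial_xT(a_s'),\ \int T\,dH\Big).$$

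Step 3 and (2) give $\Lambda_sf_s=(0,0,0,0,-1)$, so $\Lambda_sT_s$ tends to this vector. On the five-dimensional space $\mathcal V$, the maps $\Lambda_s$ converge to a map that is invertible, by Step 1 and $\int P\,dH\neq0$. Therefore

$$f_s\longrightarrow\frac{P}{|\int P\,dH|}\qquad\text{in }C^2(B_8).$$

For small $s$, the Hessian of $\Phi_s$ is thus positive definite at all six atoms. Hence $\Phi_s\ge0$ on a neighborhood $U\subset B_{8s}$ of $\operatorname{supp}G$. By Lemma A.1(f), this remains true after embedding the plane in $\mathbb R^d$.

**Step 5 - Local minimality.** We now work in $\mathbb R^d$. Let $G'$ be any mixing measure supported in $U$. Expectations and $L^2$ norms $\|\cdot\|$ are taken under $p_{sH}$. Put

$$\psi=\log(M_{G'}/M_G),\qquad g=e^\psi/\mathbb Ee^\psi,\qquad r=v_G-v_{sH}.$$

Pointwise, $|r|\le16s$ and $|\nabla\psi|\le16s$.

The matrix $\nabla^2\log M_{sH}$ is the covariance of a distribution on $B_{7s}$. So $-\nabla^2\log p_{sH}\succeq I/4$ for small $s$. The Poincaré inequality for strongly log-concave densities gives

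$$\|g-1\|\le2\|g\nabla\psi\|\le2\|\nabla\psi\|+32s\|g-1\|.$$

Hence $\|g-1\|\le4\|\nabla\psi\|$ when $s\le1/64$. Also,

$$\mathbb E[g\,r^\top\nabla\psi]=\frac{\int\Phi_s\,dG'}{\mathbb Ee^\psi}\ge0 .$$

For $s\le1/128$ it follows that

$$\begin{aligned}\mathcal L(G')-\mathcal L(G)&=\tfrac12\|\nabla\psi\|^2+\mathbb E[r^\top\nabla\psi]\\&\ge\tfrac12\|\nabla\psi\|^2-16s\|g-1\|\,\|\nabla\psi\|\\&\ge(\tfrac12-64s)\|\nabla\psi\|^2\ \ge\ 0 .\end{aligned}$$

So every representation of $G^{\tau_s}$ by $m$ components of positive weight is a local minimum. Its means lie in $B_5$. Its loss is positive because it has six distinct atoms while $H$ has nine. ∎

### A.6. Proof of Proposition 4.1

**Part (i).** Taylor expansion about the true means gives, for smooth $f$,

$$\int f\,d(G-G_*)=\sum_{l}\Big[\Big(\sum_{i\in\mathcal C_l}w_i-w_l^*\Big)f(\mu_l^*)+\nabla f(\mu_l^*)^\top\sum_{i\in\mathcal C_l}w_i\Delta_i\Big]+O\Big(\|f\|_{C^2}\sum_iw_i|\Delta_i|^2\Big). \tag{14}$$

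Lemma A.1(d) then gives $\max(\mathcal L,J)\le C\mathcal D^2$.

For the converse, take $q(z)=\prod_l|z-\mu_l^*|^2$. It vanishes on $\operatorname{supp}G_*$ and satisfies $q(\mu_i)\ge(\omega/2)^{2k-2}|\Delta_i|^2$. By Lemma A.1(c),

$$\sum_iw_i|\Delta_i|^2\le C\sqrt{\min(\mathcal L,J)}.$$

Next multiply $\prod_{l'\ne l}|z-\mu_{l'}^*|^2$ by an affine function. This produces any prescribed value and gradient at $\mu_l^*$, and zero value and gradient at the other true means. For prescribed data of norm at most one, the coefficients are bounded in terms of $d,m,R,\omega$. Inserting these polynomials in (14) and using Lemma A.1(c) bounds the remaining terms of $\mathcal D$. Thus

$$c\mathcal D^2\le\min(\mathcal L,J)\le\max(\mathcal L,J)\le C\mathcal D^2. \tag{15}$$

**Part (ii).** Put $N=|\nabla F(\theta)|$ and $\Phi=\Phi_G$. We may assume $J>0$. By (15), we can make $J$ as small as needed by choosing $\ell_0$ small.

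Fix $l$, and let $I=\{i\in\mathcal C_l:|\Delta_i|\le J^{1/8}\}$. Since $\mathcal D\le C\sqrt J$, the Markov and Cauchy–Schwarz inequalities give

$$\sum_{i\in I}w_i\ge w_l^*-CJ^{1/4}\ge\frac\omega2,\qquad\Big|\sum_{i\in I}w_i\Delta_i\Big|\le CJ^{3/8},\qquad\sum_{i\in I}w_i|\Delta_i|\le CJ^{1/4}.$$

For $i\in I$ we have $|\mu_i|\le R-\omega/2$, so the Jacobian of $\chi$ at $\xi_i$ has a bounded inverse. By (3),

$$w_i|\Phi(\mu_i)|+w_i|\nabla\Phi(\mu_i)|\le CN.$$

Lemma A.1(b) gives $|\nabla\Phi(\mu_l^*)-\nabla\Phi(\mu_i)|\le C\sqrt J\,|\Delta_i|$. Multiplying by $w_i$ and summing over $I$ yields

$$|\nabla\Phi(\mu_l^*)|\le C(N+J^{3/4}).$$

The trapezoid rule and Lemma A.1(b) give

$$\Phi(\mu_l^*)=\Phi(\mu_i)-\tfrac12\Delta_i^\top\big(\nabla\Phi(\mu_i)+\nabla\Phi(\mu_l^*)\big)+O(\sqrt J\,|\Delta_i|^3).$$

Multiply by $w_i$ and sum over $I$ again. Since $\sum_{i\in I}w_i|\Delta_i|^3\le CJ^{5/8}$, we obtain

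$$|\Phi(\mu_l^*)|\le CN+CJ^{3/8}(N+J^{3/4})+CJ^{9/8}\le C(N+J^{9/8}).$$

By (2), $J=-\sum_lw_l^*\Phi(\mu_l^*)\le C(N+J^{9/8})$. For small $J$ this gives $J\le CN$, and (15) gives $F\le CN$.

**Part (iii).** By (5), the loss stays at most $\ell_0$ after time $T$. Part (ii) then gives $F(\theta_{t+1})\le F(\theta_t)-c\eta F(\theta_t)^2$. So $1/F(\theta_t)$ increases by at least $c\eta$ per step as long as the loss is positive. ∎

### A.7. Proof of Lemma A.1

Call a function of $x$ *tame* if it is bounded by $Ce^{C|x|}$, uniformly over the points and measures in $B_R$. Tame functions are closed under products and are integrable against any Gaussian density. The functions $M_G$, $1/M_G$ and $\nabla M_G$ are tame. So are the $z$-derivatives of $e_z$ and $\nabla_xe_z$ of any fixed order. This justifies all differentiations under the integral sign.

**(a)** By Kantorovich duality, $M_G-M_{G'}$ and its gradient are bounded by $W_1(G,G')$ times a tame function. This proves the Lipschitz claims. Along the segment $G^s=(1-s)G+sG'$ we have

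$$\frac d{ds}\mathcal L(G^s)=\int\Phi_{G^s}\,d(G'-G).$$

The function $\Phi_{G^s}-\Phi_G$ has Lipschitz constant at most $CW_1(G,G')$. Integrating over $s\in[0,1]$ gives the expansion.

**(b)** Each derivative of $\Phi_G$ has the form $\int r^\top f\,p_*$ with $f$ tame. By Cauchy–Schwarz, its absolute value is at most $\sqrt J\,(\int|f|^2p_G)^{1/2}\le C\sqrt J$.

**(c)** Replace each monomial of $q$ by the corresponding Hermite polynomial. This gives a polynomial $\tilde q$ with $\mathbb E\,\tilde q(z+Z)=q(z)$ for $Z\sim\mathcal N(0,I)$. Let $\psi=\log(p_G/p_*)$, so that $\nabla\psi=r$. Then

$$\int q\,d(G-G_*)=\frac12\iint\big(\tilde q(x)-\tilde q(y)\big)\big(e^{\psi(x)}-e^{\psi(y)}\big)\,p_*(x)p_*(y)\,dx\,dy .$$

Let $\gamma$ be the density of $\mathcal N(0,\frac34I)$. Use $|e^a-e^b|\le(e^a+e^b)|a-b|$, and apply Cauchy–Schwarz with respect to $\gamma\otimes\gamma$. Since $\varphi^2/\gamma\propto e^{-|x|^2/3}$ integrates tame functions, the Gaussian Poincaré inequality gives

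$$\Big|\int q\,d(G-G_*)\Big|^2\le C_q\operatorname{Var}_\gamma(\psi)\le C_q\int|r|^2\gamma\,dx .$$

Finally, $\gamma/\varphi\propto e^{-|x|^2/6}$, so $\gamma\le C\min(p_*,p_*^2/p_G)$.

**(d)** Write

$$r=\frac{\nabla(M_G-M_*)-v_*(M_G-M_*)}{M_G}.$$

Apply the hypothesis to $z\mapsto e_z(x)$ and to the coordinates of $z\mapsto ze_z(x)$. This bounds $|r|$ by $A$ times a tame function, and both estimates follow.

**(e)** Let dots denote time derivatives, and put

$$g=\frac{\dot M}{M}=w_iw_{i'}\,\frac{\partial_ue_{\mu_i}-\partial_ue_{\mu_{i'}}}{M},$$

where $\partial_u$ acts on the subscript. The second derivative of $\log M$ is $\ddot M/M-g^2$. Hence

$$\ddot{\mathcal L}=w_iw_{i'}^2\,\partial_u^2\Phi_G(\mu_i)+w_i^2w_{i'}\,\partial_u^2\Phi_G(\mu_{i'})+\int\big(|\nabla g|^2-2g\,r^\top\nabla g\big)p_*\,dx .$$

Both $|g|$ and $|\nabla g|$ are at most $w_iw_{i'}|\mu_i-\mu_{i'}|$ times a tame function. The integral is therefore at most $Cw_i^2w_{i'}^2|\mu_i-\mu_{i'}|^2$. The claim follows from $w_iw_{i'}\le w_i+w_{i'}$.

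**(f)** Write $x=(x_V,x_\perp)$. The functions $M_G$, $M_*$ and $r$ depend only on $x_V$, and $r$ takes values in $V$. Both $\varphi$ and $e_z$ factor over the two blocks. The factors in $x_\perp$ integrate to one, which proves the claim. ∎
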